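# How long can Elastic Averaging SGD train before it overfits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study overfitting when parallel workers sample repeatedly from one dataset of size $n$. The losses are smooth and convex, the domain is bounded, and the dimension is arbitrary. The standard stability bound after $T$ steps with learning rate $\eta$ is $\eta T/n$, whatever the number of workers and their coupling. We show that both change the answer polynomially. At a fixed constant learning rate, worst-case overfitting sets in after $n^{1+o(1)}$ steps for sequential *SGD*, after $n^{3/2+o(1)}$ steps for many tightly coupled workers, and only after $n^{2+o(1)}$ steps for many loosely coupled workers of *Elastic Averaging SGD* (*EASGD*). Each exponent comes with matching upper and lower bounds. We also give a problem on which lengthening the communication period, with nothing else changed, lowers the excess test loss from a constant to $\tilde O(n^{-1/2})$. Finally, we determine the worst-case excess risk of projected gradient descent, which is $\Theta(\min\{1,\frac1{\eta T}+\frac1{\sqrt n}+\frac{\eta T}{n^{3/2}}\})$. The classical overfitting term is therefore too large by a factor $\sqrt n$.

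## 1 Introduction

Zhang, Choromanska and LeCun [1] introduced *EASGD*, in which $p$ workers sample the same dataset and are pulled toward a center variable every $\tau$ steps. They observed that the test error of the center tends to improve with more workers and with *less* communication, and attributed this to exploration. Their theory concerns optimization only. We ask whether more workers and weaker coupling provably protect the center from overfitting.

The usual tool for such questions is algorithmic stability [3]. For smooth convex losses, Hardt, Recht and Singer [4] bound the generalization gap of *SGD* by $O(\eta T/n)$. Refinements, including those for minibatch and local *SGD*, keep a term of this order unless the optimal risk is small [5, 6]. The bound is attained on unbounded domains [7]. For gradient descent on a bounded domain, Burla and Livni [8] recently proved a lower bound $\Omega(\sqrt{\eta T/n^{3/2}})$ with nonsmooth losses. They left open the true rate, and the smooth case altogether. A different account of infrequent communication, through a drift toward flat minima in a small-step limit, is given in [9].

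Our main contribution is a stability analysis in which the effects of successive updates add in square rather than in norm, together with matching constructions. It settles the smooth case of the question in [8]. For *EASGD* with many workers and moving rate $\alpha$, it shows that overfitting is governed by $\min\{\eta,\sqrt{\alpha/\tau}\}$ in place of $\eta$. This is a precise sense in which exploration regularizes.

Several ingredients come from earlier work. We measure stability on average, as in [5], and split the loss at the population optimum, as in [11]. Inequality (7) is a second-moment computation of the kind used in [12]. Soloff, Barber and Willett [10] show that *one* round of averaging over subsamples is stable, whereas our task is to compose many dependent rounds. The lower bounds penalize coordinates missed by the sample [13, 14], and they build on the idea in [8] of a convex link that turns a record of the sample into a codeword.

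Section 2 gives the setting and Section 3 the update rules. Section 4 states the upper bounds, Section 5 states the lower bounds and their consequences, and Section 6 concludes. The proofs are in the Supplement.

## 2 Problem setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $D$ and Euclidean projection $\Pi$. Each loss $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, with $|\nabla f|\le G$ on $\mathcal X$. All workers share an i.i.d. sample $Z=(z_1,\dots,z_n)$, where $n\ge3$. Write $F=\mathbb E f(\cdot;z)$ and $F_Z=\frac1n\sum_if(\cdot;z_i)$. For an output $X\in\mathcal X$, define
$$
\varepsilon_{\rm test}=\mathbb EF(X)-\min_{\mathcal X}F,\qquad
\varepsilon_{\rm train}=\mathbb E[F_Z(X)-\min_{\mathcal X}F_Z],\qquad
\varepsilon_{\rm gap}=\mathbb E[F(X)-F_Z(X)].
$$
Since $\mathbb E\min F_Z\le\min F$, we have $\varepsilon_{\rm gap}\ge\varepsilon_{\rm test}-\varepsilon_{\rm train}$.

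A problem is *normalized* if $\mathcal X$ is the unit ball, $L=G=1$, and the algorithm starts at $0$. Its dimension is unrestricted. The letters $c,C$ denote positive absolute constants.

Fix the internal randomness of the algorithm. Every iterate is then a function of $Z$, and we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Z;\mathbb R^d)$. The maps $P_iX=X-\mathbb E_{z_i}X$ are commuting orthogonal projections. If $X^{(i)}$ denotes $X$ with $z_i$ replaced by an independent copy, then
$$
\langle P_iX,Y\rangle=\tfrac12\,\mathbb E\big[(X-X^{(i)})\cdot(Y-Y^{(i)})\big].\tag{1}
$$
The *total influence* of the data on $X$ is the convex quadratic form
$$
I(X)=\sum_{i=1}^n\|P_iX\|^2 .
$$
By (1), $I(\Pi X)\le I(X)$. In $\mathbb EI(X)$, the expectation is over the internal randomness.

**Lemma 2.1.** *Every output $X\in\mathcal X$ satisfies*
$$
|\varepsilon_{\rm gap}|\le G\sqrt{\frac{2\,\mathbb EI(X)}n},\qquad
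\varepsilon_{\rm test}\le2\varepsilon_{\rm train}+\frac{2GD}{\sqrt n}+\frac{2L\,\mathbb EI(X)}n .
$$
*The first bound needs only that the losses are $G$-Lipschitz.*

## 3 EASGD update rule

The workers $x^1,\dots,x^p$ and the center $\tilde x$ start at the same fixed point. Let $(\alpha_t,\beta_t)=(\alpha,\beta)$ if $\tau$ divides $t$, and $(0,0)$ otherwise. With independent uniform indices $i(j,t)\in[n]$, the updates are
$$
x^j_{t+1}=\Pi\big[x^j_t-\eta\nabla f(x^j_t;z_{i(j,t)})-\alpha_t(x^j_t-\tilde x_t)\big],\tag{2}
$$
$$
\tilde x_{t+1}=(1-\beta_t)\tilde x_t+\frac{\beta_t}p\sum_{j=1}^px^j_t .\tag{3}
$$
This is the synchronous rule of [1] with a communication period and a projection. We assume $0<\alpha\le\frac14$ and $\alpha\le\beta\le1$. This covers the symmetric choice $\beta=p\alpha$ of [1], and it lets the two rates be set separately, as in [2]. Define
$$
\tau_{\rm eff}=\tau/\alpha,\qquad \eta_{\rm eff}=\min\{\eta,\ \tau_{\rm eff}^{-1/2}\}.
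$$
Thus $\tau_{\rm eff}$ is the number of steps for which a worker explores before the elastic force recalls it.

### 3.1 Minibatch and asynchronous variants

A gradient step may average $b$ independently drawn gradients. By $b=\infty$ we mean the full gradient $\nabla F_Z$. One worker with $\alpha=0$ gives minibatch *SGD*, which describes $b$ processors that average their gradients at every step.

In asynchronous *EASGD*, workers act one at a time, on a schedule independent of the data and of the draws. At an exchange, the worker performs (2) with rate $\alpha$ while the center atomically becomes $(1-\alpha)\tilde x+\alpha x^j$.

The *depth* of a vector is the largest number of gradient steps along a chain of operations leading to it. After $T$ synchronous steps, it is at most $T$.

### 3.2 General local solvers

Our second upper bound uses only the following structure. In round $r=0,1,\dots$, worker $j$ draws a tuple $S^j_r$ of $\tau$ independent uniform indices and computes
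$$
X^j_{r+1}=\Phi_r(X^j_r,V_r;z_{S^j_r})\in\mathcal X .
$$
All workers start at one fixed point. Their average is $Y_r=\frac1p\sum_jX^j_r$, and $V_r$ is a convex combination of $Y_0,\dots,Y_r$ with deterministic coefficients. We require, for some $\alpha\in(0,1]$ and every data tuple $\mathbf z$,
$$
|\Phi_r(x,v;\mathbf z)-\Phi_r(x',v';\mathbf z)|\le(1-\alpha)|x-x'|+\alpha|v-v'|.\tag{4}
$$

*EASGD* has this form with $X_r^j=x^j_{r\tau}$ and $V_r=\tilde x_{r\tau}$ whenever $\eta L\le2(1-\alpha)$. Indeed, $x\mapsto(1-\alpha)x-\eta\nabla f(x;z)$ is then $(1-\alpha)$-Lipschitz, and the other steps of the round are nonexpansive. Local *SGD* is the case $\alpha=1$, $V_r=Y_r$. Proximal steps and repeated passes over the drawn examples are also allowed.

## 4 Stability analysis of SGD and EASGD

The classical argument adds the perturbations caused by one example using the triangle inequality. For gradient descent it gives $I=O(\eta^2T^2G^2/n)$. Our bounds are linear in $T$.

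**Theorem 4.1.** *Consider minibatch SGD, or synchronous or asynchronous EASGD, with batch size $b$ and $\eta L\le\frac32(1-\alpha)$. Every fixed convex combination $X$ of iterates of depth at most $T$ satisfies*
$$
\mathbb EI(X)\le28\,\eta T\left(\frac{GD}{\sqrt n}+\frac{LD^2}n+\frac{\eta G^2}{\min\{b,n\}}\right).
$$

For normalized problems, Lemma 2.1 turns this into
$$
\varepsilon_{\rm test}\le2\varepsilon_{\rm train}+C\left(\frac1{\sqrt n}+\frac{\eta T}{n^{3/2}}+\frac{\eta^2T}{bn}\right).\tag{5}
$$
The proof moves the projections $P_i$ off the iterate in the cross term between old and new perturbations. The resulting error is paid for by the contraction that the other examples produce.

The next theorem captures the effect of exploration. It does not refer to a learning rate.

**Theorem 4.2.** *In the setting of Section 3.2, let $M=1$ if $\alpha=1$ and $M=\lceil2\ln n/\alpha\rceil$ otherwise. Suppose that $m:=M\tau\le n/16$. Let $s^2=\max_{r\le R}\mathbb E|X^1_r-Y_r|^2\le D^2$. Every fixed convex combination $X$ of $Y_0,\dots,Y_R$ satisfies*
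$$
\mathbb EI(X)\le(1+\alpha R)\left(4Ds\sqrt{\frac mn}+\frac{2D^2m}n+\frac{9(1+\alpha M)D^2m}p\right).
$$

By Lemma 2.1, the gap of any Lipschitz loss thus grows at most as the square root of the total coupling $\alpha R$, however much computation a round contains.

**Corollary 4.1.** *Run (2)–(3) on a normalized problem with $\eta\le\frac32$ and $\tau_{\rm eff}\le\min\{T,\,n/(50\ln n)\}$. Put*
$$
\Lambda=\ln^2n\left(\frac T{np}+\frac{\eta_{\rm eff}T}{n^{3/2}}\right).
$$
*Every fixed convex combination of $\tilde x_0,\dots,\tilde x_T$ satisfies*
$$
|\varepsilon_{\rm gap}|\le C\sqrt\Lambda,\qquad \varepsilon_{\rm test}\le2\varepsilon_{\rm train}+C(n^{-1/2}+\Lambda).
$$

More workers reduce the first term of $\Lambda$, and more exploration reduces the second.

## 5 Lower bounds

### 5.1 Worst-case problems

**Theorem 5.1.** *Let $\eta\le\frac32$, and consider one of the following algorithms.*

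1. *Gradient descent. Set $\eta_{\rm eff}=\eta$ and $\ell=1$.*
2. *Minibatch SGD with finite $b\ge\eta\sqrt n$. Set $\eta_{\rm eff}=\eta$ and $\ell=\ln(3nbT)$.*
3. *EASGD (2)–(3) with $\tau_{\rm eff}\le n$ and $p\ge\eta_{\rm eff}\sqrt n$. Set $\ell=\ln(3npT)$.*

*If $\eta_{\rm eff}T\ge C\ell\sqrt n$, there is a normalized problem on which the last iterate and the average of iterates $1,\dots,T$ (of the center, in case 3) both satisfy*
$$
\varepsilon_{\rm train}\le\frac C{\sqrt n},\qquad
\varepsilon_{\rm test}\ge c\min\left\{1,\frac{\eta_{\rm eff}T}{\ell\,n^{3/2}}\right\}.
$$

Hence the excess-risk bound of Corollary 4.1 is sharp up to logarithms when $p\ge\sqrt n/\eta_{\rm eff}$. Some condition on the number of workers is necessary, because a single worker can overfit much earlier.

**Theorem 5.2.** *For every integer $k\ge3$ there is $c_k>0$ with the following property. For all large $n$, there is a normalized problem on which sequential SGD with $b=1$ and $\eta=\frac32$ has $\varepsilon_{\rm gap}\ge c_k$ after $n\lceil n^{1/k}\ln^2n\rceil$ steps.*

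This learning rate lies inside the range $\eta\le2/L$ in which gradient steps are nonexpansive.

### 5.2 Consequences

**Corollary 5.1.** *For $\eta\le1$, the last iterate of projected gradient descent satisfies*
$$
\sup_{\text{normalized problems}}\varepsilon_{\rm test}
=\Theta\left(\min\left\{1,\ \frac1{\eta T}+\frac1{\sqrt n}+\frac{\eta T}{n^{3/2}}\right\}\right).
$$

The classical bound gives the optimal rate $n^{-1/2}$ only at $\eta T\asymp\sqrt n$. In fact that rate holds throughout $\sqrt n\le\eta T\le n$.

For a family of algorithms indexed by $n$, let $\Gamma_n(T)$ be the supremum of $\varepsilon_{\rm gap}$ over normalized problems and over iterates (center iterates for *EASGD*) up to time $T$. Its *overfitting exponent* is $\sup\{\theta:\Gamma_n(n^\theta)\to0\}$.

**Corollary 5.2.** *At $\eta=\frac32$, the overfitting exponents are as follows.*

| Algorithm | Exponent |
|---|---|
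| Sequential *SGD* | $1$ |
| Minibatch *SGD*, $2\sqrt n\le b\le n$ | $3/2$ |
| *EASGD*, $p=n$, $\tau_{\rm eff}=n^{\sigma+o(1)}\le n/(50\ln n)$, $0\le\sigma\le1$ | $(3+\sigma)/2$ |
| *EASGD* with $\beta=p\alpha=0.9$ as in [1], $\tau=1$, $p=\lfloor n/(60\ln n)\rfloor$ | $2$ |

The advantage of infrequent communication also appears in the test loss of a single problem.

**Corollary 5.3.** *Let $n$ be large, $p=n$, $\eta=\beta=1$, $\alpha=\frac14$, $\tau_1=\lfloor n/(200\ln n)\rfloor$ and $T=\tau_1\lceil\sqrt n\ln^2n\rceil$. There is a normalized problem on which the time-averaged center has $\varepsilon_{\rm test}\ge c$ for $\tau=1$, and $\varepsilon_{\rm test}\le Cn^{-1/2}\ln^4n$ for $\tau=\tau_1$.*

## 6 Conclusion

For smooth convex learning on a bounded domain, parallel averaging postpones worst-case overfitting by a factor of about $\sqrt n$. Elastic exploration postpones it by up to another such factor. These are rigorous counterparts of the two effects on test error reported in [1].

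The results are worst-case statements, and the constructions use very large dimension. They do not cover momentum or gradient steps on nonconvex losses. We have not determined the exact exponent for intermediate numbers of workers, nor extended Theorem 5.2 to $\eta\le1/L$.

---

# Supplementary Material

## 7 Proofs

Auxiliary notation is local to each subsection. We often use that an $\mathcal X$-valued $X$ has $\|X-\mathbb E_ZX\|^2\le D^2/2$ and $\|P_iX\|^2\le D^2/2$.

### 7.1 Proof of Lemma 2.1

Since $X^{(i)}$ has the law of $X$ and is independent of $z_i$,
$$
\varepsilon_{\rm gap}=\frac1n\sum_i\mathbb E\big[f(X^{(i)};z_i)-f(X;z_i)\big].
$$
The first bound follows from the Lipschitz property, Cauchy–Schwarz and (1).

Let $x^*$ minimize $F$ on $\mathcal X$, and put
$$
B_z(x)=f(x;z)-f(x^*;z)-\nabla f(x^*;z)\cdot(x-x^*).
$$
This function is nonnegative and $L$-smooth on $\mathbb R^d$, so $|\nabla B_z|^2\le2LB_z$. Smoothness and Young's inequality then give $B_z(y)\le2B_z(x)+L|y-x|^2$. Therefore
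$$
\begin{aligned}
\varepsilon_{\rm test}
&=\mathbb E[\nabla F(x^*)\cdot(X-x^*)]+\frac1n\sum_i\mathbb EB_{z_i}(X^{(i)})\\
&\le\mathbb E\big[(\nabla F(x^*)-2\nabla F_Z(x^*))\cdot(X-x^*)\big]+2\varepsilon_{\rm train}+\frac{2L}n\mathbb EI(X).
\end{aligned}
$$
Optimality gives $\nabla F(x^*)\cdot(X-x^*)\ge0$. So the first term is at most $2D\,\mathbb E|\nabla F(x^*)-\nabla F_Z(x^*)|\le2GD/\sqrt n$. ∎

### 7.2 Proof of Theorem 4.1

Fix an $\mathcal X$-valued function $X$ of $Z$, and put $g_k=\nabla f(X;z_k)$. A fresh minibatch gradient is $\hat g=\sum_kw_kg_k$, where the random probability vector $w$ satisfies $\mathbb Ew_k=1/n$ and $\mathbb E\sum_kw_k^2\le2/\min\{b,n\}$. We claim that for $\eta L\le\frac32$,
$$
\mathbb E_wI(X-\eta\hat g)\le I(X)+\delta(\eta),\qquad
\delta(\eta)=\frac{\sqrt2\,\eta GD}{\sqrt n}+\frac{2\eta LD^2}n+\frac{14\eta^2G^2}{\min\{b,n\}}.\tag{6}
$$

Let $Q=\frac1n\sum_{i\ne k}\|P_ig_k\|^2$, and expand
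$$
\mathbb E_wI(X-\eta\hat g)=I(X)-\frac{2\eta}n\sum_{i,k}\langle P_iX,g_k\rangle+\eta^2\,\mathbb E_wI(\hat g).
$$

*Terms with $i\ne k$.* Here $g_k$ and $g_k^{(i)}$ are gradients of the same convex $L$-smooth function. Cocoercivity and (1) give $\langle P_iX,g_k\rangle\ge\|P_ig_k\|^2/L$. These terms contribute at most $-2\eta Q/L$.

*Terms with $i=k$.* We have $\sum_k\langle P_kX,g_k\rangle=\langle X-\mathbb E_ZX,\sum_kP_kg_k\rangle$. Because the projections commute,
$$
\langle P_kg_k,P_ig_i\rangle=\langle P_kP_ig_k,P_iP_kg_i\rangle\le\tfrac12\big(\|P_ig_k\|^2+\|P_kg_i\|^2\big).
$$
Summing over $i$ and $k$ gives
$$
\Big\|\sum_kP_kg_k\Big\|^2\le nG^2+nQ.\tag{7}
$$
These terms thus contribute at most $\sqrt2\,\eta D(G+\sqrt Q)/\sqrt n$.

*The quadratic term.* By Young's and Jensen's inequalities,
$$
\|P_i\hat g\|^2\le\tfrac76\sum_{k\ne i}w_k\|P_ig_k\|^2+7w_i^2G^2 .
$$
Hence $\eta^2\mathbb E_wI(\hat g)\le\frac{7\eta Q}{4L}+\frac{14\eta^2G^2}{\min\{b,n\}}$.

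The terms involving $Q$ total at most $-\frac{\eta Q}{4L}+\eta D\sqrt{2Q/n}\le2\eta LD^2/n$. This proves (6).

At an exchange, the worker computes $\Pi[(1-\alpha)(X-\eta'\hat g)+\alpha\tilde x]$ with $\eta'=\eta/(1-\alpha)$. We have $\eta'L\le\frac32$ and $\delta(\eta')\le\frac{16}9\delta(\eta)$. The form $I$ is convex, does not increase under $\Pi$, and vanishes at the initial point. Induction over the operations gives $\mathbb EI\le2\delta(\eta)\cdot\text{depth}$ for every iterate. Convexity extends the bound to their combinations. ∎

### 7.3 Proof of Theorem 4.2

Let $\delta$ denote the large bracket in the statement. We will prove that, for $1\le r\le R$,
$$
\mathbb EI(Y_r)\le\sum_{k=0}^{r-1}\alpha(1-\alpha)^{r-1-k}\,\mathbb EI(V_k)+\delta.\tag{8}
$$
Fix $r$, and set $r_0=\max\{0,r-M\}$, $Y=Y_r$ and $e=X^1_r-Y$. Let $B$ be the set of indices drawn by worker 1 in rounds $r_0,\dots,r-1$. Then $|B|\le m$, and $q:=\mathbb P(i\in B)\le m/n$. Put $\epsilon_i=\mathbf 1_{i\in B}-q$.

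**Step 1: examples the worker has not seen recently.** If $i\notin B$, replacing $z_i$ does not change the maps that worker 1 applies in these rounds. Iterate (4) and apply Jensen's inequality. Either $r_0=0$ or $(1-\alpha)^{r-r_0}\le n^{-2}$, so
$$
\|P_iX^1_r\|^2\le u_i:=\frac{D^2}{2n^2}+\sum_{k=r_0}^{r-1}\alpha(1-\alpha)^{r-1-k}\|P_iV_k\|^2\qquad(i\notin B).
$$
For all $i$, define $\Psi_i=\|P_iY\|^2-u_i$. For $i\notin B$ it follows that $\Psi_i\le-2\langle P_iY,e\rangle-\|P_ie\|^2$.

The workers are exchangeable and $\sum_j(X_r^j-Y)=0$, so $\mathbb E\langle P_iY,e\rangle=0$ for every $i$. With $N=\sum_i\epsilon_iP_i$, we obtain
$$
\mathbb E\sum_{i\notin B}\Psi_i\le\mathbb E\Big[2\langle NY,e\rangle-\sum_{i\notin B}\|P_ie\|^2\Big].\tag{9}
$$

We use the orthogonal decomposition $Y=\sum_{A\subset[n]}Y_A$, where $Y_A=\prod_{i\in A}P_i\prod_{i\notin A}(1-P_i)Y$ [15]. On component $A$, the operator $\sum_{i\notin B}P_i$ is multiplication by $|A\setminus B|$, and $N$ is multiplication by $\nu_A=|A\cap B|-q|A|$. In particular, $N$ has operator norm at most $m$.

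**Step 2: decoupling.** Resample the draws of worker 1 in rounds $r_0,\dots,r-1$, and mark the resulting run by primes. This run is independent of $B$.

For fixed $Z$, let $W_k$ be the largest value of $|X^j_l-X^{j\prime}_l|$ over $j\ne1$ and $l\le k$, taken to be $0$ if $p=1$. Both $|Y_k-Y_k'|$ and $|V_k-V'_k|$ are at most $W_k+D/p$. By (4), $W_{k+1}\le W_k+\alpha D/p$, and $W_{r_0}=0$. So through round $r$ these differences are at most
$$
\Delta=(1+\alpha M)D/p.
$$
Consequently $|\Psi_i-\Psi_i'|\le2\sqrt2D\Delta$ and $|\langle N(Y-Y'),e\rangle|\le mD\Delta$.

We also have $\mathbb E[\epsilon_i\Psi_i']=0$, $\sum_i|\epsilon_i|\le2m$ and $\mathbf 1_{i\notin B}=1-q-\epsilon_i$. Thus (9) gives
$$
(1-q)\,\mathbb E\sum_i\Psi_i\le8mD\Delta+\mathbb E\Big[2\langle NY',e\rangle-\sum_{i\notin B}\|P_ie\|^2\Big].\tag{10}
$$

**Step 3: completing the square.** For any $\theta>0$, completing the square in each component gives
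$$
2\langle NY',e\rangle-\sum_{i\notin B}\|P_ie\|^2
\le\theta\|e\|^2+\sum_{A\ne\emptyset}\frac{\nu_A^2}{|A\setminus B|+\theta}\,\|Y'_A\|^2.\tag{11}
$$
Fix $A$ with $|A|=a\ge1$, and let $H=|A\cap B|$. The events $\{i\in B\}$ are pairwise negatively correlated, because $1-2/n\le(1-1/n)^2$. Hence $\mathbb E\nu_A^2\le qa$, and the event $H\le a/2$ contributes at most $2m/n$ to the expectation of the fraction.

A given set of $h$ indices lies in $B$ with probability at most $(m/n)^h$. Taking $h=\lfloor a/2\rfloor+1$ and using $m/n\le\frac1{16}$,
$$
\mathbb P(H>a/2)\le2^a(m/n)^h\le4\cdot2^{-a}\,m/n .
$$
The fraction never exceeds $a^2/\theta$, and $4a^22^{-a}\le5$. Its expectation is therefore at most $(2+5/\theta)m/n$.

Now $Y'$ is independent of $B$, and $\sum_{A\ne\emptyset}\|Y'_A\|^2\le D^2/2$. So the right side of (11) has expectation at most
$$
\theta s^2+\frac{D^2m}n+\frac{5D^2m}{2\theta n}.
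$$
The infimum over $\theta$ is $D^2m/n+Ds\sqrt{10m/n}$. Substituting in (10) and using $1-q\ge\frac{15}{16}$ proves (8).

**Step 4: the recursion.** Let $h_r$ be the sum in (8), with $h_0=0$. By convexity of $I$,
$$
h_{r+1}=(1-\alpha)h_r+\alpha\,\mathbb EI(V_r)\le(1-\alpha)h_r+\alpha\Big(\max_{l\le r}h_l+\delta\Big).
$$
Induction gives $h_r\le\alpha r\delta$, so $\mathbb EI(Y_r)\le(1+\alpha r)\delta$. Convexity finishes the proof. ∎

### 7.4 Proof of Corollary 4.1

By Lemma 2.1, it suffices to show that $\mathbb EI/n\le C\Lambda$. If $\eta<n^{-1/2}$, then $\eta_{\rm eff}=\eta$, and this follows from Theorem 4.1 with $b=1$.

Otherwise $\eta_{\rm eff}\ge n^{-1/2}$, and we apply Theorem 4.2 with $R=\lceil T/\tau\rceil$. Condition (4) holds since $\eta\le2(1-\alpha)$. Moreover,
$$
m\le3\tau_{\rm eff}\ln n\le n/16,\qquad 1+\alpha R\le3T/\tau_{\rm eff},\qquad 1+\alpha M\le4\ln n .
$$

To bound $s$, condition on $Z$ and on the past. Before projection, the mean of $x^1_{t+1}-x^2_{t+1}$ has norm at most $(1-\alpha_t)|x^1_t-x^2_t|$, and its variance is at most $2\eta^2$. Summing over rounds gives $\mathbb E|X^1_r-X^2_r|^2\le2\eta^2\tau_{\rm eff}$. Therefore
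$$
s\le\min\{2,\eta\sqrt{\tau_{\rm eff}}\}\le2\eta_{\rm eff}\sqrt{\tau_{\rm eff}} .
$$
Theorem 4.2 now gives $\mathbb EI\le CT\ln^2n\,(\eta_{\rm eff}n^{-1/2}+n^{-1}+p^{-1})$. The middle term is at most the first. ∎

### 7.5 Proof of Theorem 5.1

We first record how quickly the elastic system responds to a constant force.

**Lemma 7.1.** *Let $0<\gamma\le\alpha/\tau$. Suppose that nonnegative scalars $\xi^j_t,\tilde\xi_t$ satisfy (3) and, for $t\ge t_1$,*
$$
\xi^j_{t+1}\ge(1-\gamma-\alpha_t)\xi^j_t+\alpha_t\tilde\xi_t+\gamma .
$$
*Then they are all at least $\frac12$ for $t\ge t_1+10/\gamma$.*

*Proof.* Restart the clock at the first multiple of $\tau$ from $t_1$ on. This costs at most $1/\gamma$ steps. All coefficients are nonnegative, so it suffices to treat equality with zero initial values. Write this solution as $1-\sigma_t$ for the workers and $1-\tilde\sigma_t$ for the center.

The quantity $\sigma_t+\frac\alpha\beta\tilde\sigma_t$ is initially at most $2$ and decreases by $\gamma\sigma_t$ at step $t$. Hence $\sum_t\sigma_t\le2/\gamma$. Since $\sigma_t$ decreases between exchanges, $\sum_{k\ge0}\sigma_{k\tau}\le1+\frac2{\gamma\tau}$. By (3),
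$$
\sum_{k\ge0}\tilde\sigma_{k\tau}=\frac1\beta+\sum_{k\ge0}\sigma_{k\tau}\le\frac4{\gamma\tau}.
$$
Both sequences are nonincreasing in $k$, because one round acts by a nonnegative matrix with row sums at most one. Also $\max\{\sigma_t,\tilde\sigma_t\}$ is nonincreasing in $t$. It is therefore at most $4/(\gamma t)$, which is at most $\frac12$ for $t\ge8/\gamma$. ∎

**The loss.** Let $z$ be uniform on $[2n]$. The parameter is $x=(u,w)$, where $u\in\mathbb R^{2n}$ and $w$ has one coordinate for each $A\subset[2n]$. The variable $u$ will record which values occur in the sample, and $w$ will then move along the corresponding coordinate.

Let $d_A(u)$ be the distance from $u$ to the convex set
$$
K_A=\{u:\ u_z\ge2\text{ for }z\in A,\ \ u_z\le0\text{ for }z\notin A\},
$$
and define
$$
\phi_A=(1-d_A^2)_+^2,\qquad \psi(u,w)=\sum_A\sin(w_A)\,\phi_A(u).
$$
The sets $\{d_A<1\}$ are pairwise disjoint. The gradient of $d_A^2$ is 2-Lipschitz and has norm $2d_A$. It follows that $|\nabla\phi_A|\le2$ and that $\nabla\phi_A$ is 8-Lipschitz. Almost everywhere, at most one summand of $\psi$ has a nonzero Hessian, and that Hessian has norm at most $8+2$. So $\nabla\psi$ is 10-Lipschitz.

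With $c_0=10^{-6}$, choose
$$
a=\frac1{400\sqrt n},\quad \kappa=\frac{c_0\eta_{\rm eff}}\ell,\quad \gamma=\frac\kappa{32an},\quad \mu=\frac\gamma\eta,\quad
\zeta^2=\min\Big\{1,\frac{\gamma Ta^2}{42}\Big\},\quad \lambda=\frac{\mu a^2}{\zeta^2}.
$$
The hypothesis on $T$ ensures $\gamma T\ge42$. Thus $\zeta\ge a$, $\lambda\le\mu\le13c_0/\sqrt n$, and $\eta\lambda T\ge42$. In case 3 we also have $\gamma\tau_{\rm eff}\le\frac14$. Note that $\zeta^2$ has the order of the claimed lower bound. Set
$$
f(u,w;z)=-\frac\kappa\eta u_z+\Big[\frac\mu2|u|^2+\frac\lambda2|w|^2-\frac{\mu a^2}{10}\psi\Big(\frac ua,\frac w\zeta\Big)\Big]+h_z(w),
\qquad h_z(w)=\frac18\sum_{A\not\ni z}w_A^2 .
$$
In the variables $(u/a,w/\zeta)$, the bracket is $\frac{\mu a^2}{10}(5|\cdot|^2-\psi)$. It is therefore convex, and it is $2\mu$-smooth in $(u,w)$. The $\psi$ term has $u$-gradient of norm at most $\mu a/5$ and $w$-gradient of norm at most $\lambda\zeta/10$. Hence the problem is normalized.

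Let $\mathbf n=(n_z)$ be the vector of sample counts, and let $A^*$ be its support. The number of pairs of equal samples has mean and variance at most $n/4$. By Chebyshev's inequality, $|\mathbf n|^2\le3n$ except with probability $1/(2n)$. Fix such a sample. We analyze the run without projection and show that, with high probability, it stays in the unit ball.

**The variable $u$.** If $z\notin A^*$, then $u_z$ remains $0$. Indeed, at $u_z=0$ the function $\phi_A$ vanishes locally when $z\in A$, and $\partial_zd_A^2=0$ when $z\notin A$.

Consider case 3, and write $z(l,s)$ for the value drawn by worker $l$ at step $s$. Unrolling (2)–(3) gives
$$
u^j_t=\sum_{l}\sum_{s<t}K_{l,s}\,\big(\kappa e_{z(l,s)}+\xi_{l,s}\big),\qquad |\xi_{l,s}|\le\gamma a/5 .
$$
The deterministic weight $K_{l,s}$ is the probability that the following backward walk from $(j,t)$ is at worker $l$ at time $s+1$. From a worker, it dies with probability $\gamma$ per step and, at an exchange, moves to the center with probability $\alpha$. From the center, at an exchange, it moves to a uniform worker with probability $\beta$.

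We always have $\gamma\sum K_{l,s}\le1$, so the $\xi$ terms have total norm at most $a/5$. By Lemma 7.1, $\gamma\sum K_{l,s}\ge\frac12$ for $t\ge t_0:=\lceil10/\gamma\rceil$.

Split the weights according to whether the walk has visited the center. Split $\kappa\sum K_{l,s}e_{z(l,s)}=o+v$ correspondingly, with $o$ coming from walks that have not. The weights in $o$ sum to at most $\tau_{\rm eff}$. By symmetry, each weight in $v$ is at most $1/p$.

Each $v_z$ is thus a sum of independent terms in $[0,\kappa/p]$. Its mean is at most $32an_z$, and is at least $8an_z$ for $t\ge t_0$. By Chernoff's bounds, each of
$$
v_z\le64an_z\quad(t\le T),\qquad v_z\ge4an_z\quad(t_0\le t\le T)\tag{12}
$$
fails, for given $j,t,z$, with probability at most $e^{-ap/\kappa}\le e^{-3\ell}$.

Next, $|\mathbb Eo|\le8a|\mathbf n|$ and $\mathbb E|o-\mathbb Eo|\le\kappa\sqrt{\tau_{\rm eff}}\le c_0/\ell$. McDiarmid's inequality gives
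$$
\mathbb P\big(|o-\mathbb Eo|>\tfrac14\big)\le e^{-1/(64\kappa^2\tau_{\rm eff})}\le e^{-3\ell}.
$$
There are at most $3npT=e^\ell$ events to control. Including the event on $\mathbf n$, all these bounds hold with probability at least $1-1/n$. Call this the good event.

In case 2 the same argument applies with $o=0$ and weights $(1-\gamma)^{t-1-s}/b$. In case 1, $o=0$ and $v_z=32an_z(1-(1-\gamma)^t)$, so (12) holds deterministically.

On the good event, $|u_t^j|\le72a|\mathbf n|+\frac14+\frac a5<0.6$ throughout. Moreover $u^j_t/a\in K_{A^*}$ for $t\ge t_0$.

**The variable $w$.** Its update is
$$
w_A\leftarrow\Big(1-\alpha_t-\eta\lambda-\frac\eta4\mathbf 1_{z\notin A}\Big)w_A+\alpha_t\tilde w_A+\frac{\eta\lambda\zeta}{10}\cos\Big(\frac{w_A}\zeta\Big)\phi_A\Big(\frac ua\Big).\tag{13}
$$
In cases 1 and 2, $\alpha_t=0$ and the indicator is averaged over the batch. The first coefficient is nonnegative. By induction, $|w|\le\zeta/10$ and $w\ge0$ for all workers and for the center. So on the good event the projection never acts.

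The indicator always vanishes for $A=A^*$, and from time $t_0$ on we have $\phi_{A^*}=1$. Apply Lemma 7.1 with rate $\eta\lambda\le\gamma$ to $20w_{A^*}/\zeta$. (In cases 1 and 2 this is a scalar geometric recursion.) Since $t_0+10/(\eta\lambda)\le T/2$, we get $w_{A^*}\ge\zeta/40$ for $t\ge T/2$. Both outputs therefore have $w_{A^*}\ge\zeta/80$.

The other coordinates of $w$ are forced only before $t_0$. Their joint norm is at most $t_0\eta\lambda\zeta/10\le2a$.

**The risks.** A fresh $z$ lies outside $A^*$ with probability at least $\frac12$. On the good event, the output satisfies
$$
F(u,w)-\min F\ge F(u,w)-F(u,0)\ge\frac1{16}\Big(\frac\zeta{80}\Big)^2-\frac{\lambda\zeta^2}{10}\ge c\,\zeta^2 .
$$
This proves the bound on $\varepsilon_{\rm test}$.

Put $H_Z=\frac1n\sum_ih_{z_i}\ge0$. On the unit ball, $|F_Z-H_Z|\le|\mathbf n|/n+\mu$. Hence every output satisfies
$$
\varepsilon_{\rm train}\le\mathbb EH_Z(w)+C/\sqrt n.\tag{14}
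$$
The function $H_Z$ does not involve $w_{A^*}$. So $H_Z(w)\le a^2/2$ on the good event, and $H_Z(w)\le1$ always. This proves the bound on $\varepsilon_{\rm train}$. ∎

### 7.6 Proof of Theorem 5.2

The parameter consists of $k+1$ registers. Ordinary examples write their identifiers into the first register. Rare examples compress one register into a single coordinate of the next. In this way a vector of bounded norm retains a long history. Throughout, $o(1)$ refers to $n\to\infty$ with $k$ fixed.

**The loss.** Put $\nu=n^{1/k}$, $M=\lceil\nu\ln^2n\rceil$, $T=nM$ and $a_l=4^{-l}(2M)^{-1/2}$. Let $\Omega_0=[n^3]$, and let $\Omega_l$ consist of the subsets of $\Omega_{l-1}$ of size at most $M$. An element of $\Omega_l$ *contains* $v\in\Omega_0$ if $v$ occurs at its innermost level. The parameter is $x=(u^0,\dots,u^k)$ with $u^l\in\mathbb R^{\Omega_l}$.

An example is a pair $(l,v)$ of independent variables. The identifier $v$ is uniform on $\Omega_0$. The type equals $l\in\{1,\dots,k\}$ with probability $\nu^{-l}$, and equals $0$ otherwise.

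Let $Q_v$ project $\mathbb R^{\Omega_k}$ onto the coordinates that do not contain $v$, and let $\rho^2=0.6Ma_k^2$. For type $0$, define
$$
f(x;(0,v))=\tfrac13(u^0_v-a_0)^2+h_v(u^k),\qquad h_v(w)=\tfrac14\big(|Q_vw|-\rho\big)_+^2 .
$$
This loss is convex and 1-smooth, and its gradient has norm at most 1 on the unit ball. A step with $\eta=\frac32$ sets $u_v^0=a_0$. It changes nothing else if $|Q_vu^k|\le\rho$.

For type $l\ge1$, call $A\in\Omega_l$ *admissible* if $|A|\ge3$ when $l=1$, or if $A\ne\emptyset$ when $l>1$. Let $\chi_A$ be the indicator of admissibility. Write $(u,w,a,a')=(u^{l-1},u^l,a_{l-1},a_l)$, and set
$$
g_l(u,w)=\max_{A\in\Omega_l}\Big\{\tfrac23a\,\mathbf 1_A\cdot u-\tfrac23a'\chi_Aw_A-\tfrac19a^2|A|\Big\}.
$$
This function is convex, nonnegative and 1-Lipschitz, with $g_l(0)=0$. The loss is its Moreau envelope $\varphi_l(x)=\min_y\{g_l(y)+\frac12|x-y|^2\}$. The envelope is convex, 1-smooth and 1-Lipschitz, with $0\le\varphi_l\le g_l$. Also, $\nabla\varphi_l(x)=\xi$ exactly when $\xi\in\partial g_l(x-\xi)$.

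Suppose that $u=a\mathbf 1_A$ and that all coordinates of $w$ lie in $[0,a']$. Take $\xi=\frac23(a\mathbf 1_A,-a'\chi_Ae_A)$. At the point $(u,w)-\xi$, the piece indexed by $A$ exceeds the piece indexed by any $A'\ne A$ by at least
$$
\tfrac19a^2|A\triangle A'|-\tfrac{10}9a'^2>0 .
$$
So $\xi$ is the gradient, and a step with $\eta=\frac32$ acts exactly as
$$
(a\mathbf 1_A,\ w)\longmapsto(0,\ w+a'\chi_Ae_A).\tag{15}
$$

**The trajectory.** Let $N_l$ count the examples of type $l$ in $Z$. With probability $1/e-o(1)$, all identifiers are distinct, $N_k=1$, and $N_l=(1+o(1))n\nu^{-l}$ for $l<k$. Fix such a sample.

Consider a process of sets $A_0,\dots,A_k$, initially empty. A draw $(0,v)$ inserts $v$ into $A_0$. A draw of type $l\ge1$ inserts $A_{l-1}$ as an element of $A_l$ if it is admissible, and then empties $A_{l-1}$. We claim that, with probability $1-o(1)$, the following hold through time $T$.

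(i) $|A_l|\le M$ for all $l<k$.

(ii) No element is inserted twice at any level $l\ge1$.

(iii) At time $T$ we have $0.9M\le|A_k|\le1.01M$, and each type-0 identifier in $Z$ is contained in at least $0.45M$ elements of $A_k$.

For (i), a run of $M$ draws of type $l$ with no draw of type $l+1$ has probability at most $(1-\frac1{2\nu})^M\le e^{-(\ln^2n)/2}$. A union bound applies.

For (ii), the sets collected between successive type-1 draws are independent, and each is uniform given its size. Two of them coincide and have size in $[3,M]$ with probability at most $\binom{N_0}3^{-1}$. The union bound is $O(T^2/n^3)=o(1)$, since $k\ge3$. At each higher level, the inserted elements are then disjoint nonempty sets, so they are distinct too.

For (iii), the type-$k$ draws cut the sequence of draws into i.i.d. cycles. With high probability, between $0.99M$ and $1.01M$ cycles end by time $T$. The element inserted at the end of a cycle contains $v$ if, within that cycle:

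- $v$ is drawn;
- the next two draws are two further distinct type-0 examples;
- types $1,\dots,k-1$ then occur in this order, as a subsequence.

The first event has probability $\frac12$. The other two have conditional probability $1-o(1)$, because $N_0/n\to1$ and $N_l\to\infty$ for $l<k$. Starting instead from the first three draws, a cycle inserts some element with probability $1-o(1)$. These sufficient conditions depend only on the cycle itself. Hoeffding's inequality and a union bound over $v$ prove (iii).

Under (i)–(iii), at no time do more than $0.56M$ elements of $A_k$ fail to contain a given type-0 training identifier. Thus every $h_v$ met in training is inactive. Also $\sum_la_l^2|A_l|<1$, so the projection never acts. By (15) and induction, the *SGD* iterate is exactly $u^l=a_l\mathbf 1_{A_l}$.

**The gap.** Put $h(w)=\frac14(|w|-\rho)_+^2$, so that $h\ge h_v$. Each element of $\Omega_k$ contains at most $M^k=o(n^3)$ identifiers. Hence $\mathbb E_v|w-Q_vw|^2=o(1)$ uniformly on the unit ball. All losses are nonnegative, so $F(x)\ge h(u^k)-o(1)$ there.

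With probability $1-o(1)$, the identifiers are distinct and $N_0=(1-o(1))n$. On that event, uniformly on the ball,
$$
F(x)-F_Z(x)\ge h(u^k)-\frac1n\sum_{i:\ \text{type }0}h_{v_i}(u^k)-o(1)\ge-o(1).
$$
With probability $1/e-o(1)$, the trajectory is the one described above. The sum then vanishes, and
$$
h(u^k)\ge\tfrac18\big(\sqrt{0.9}-\sqrt{0.6}\big)^2\,16^{-k}.
$$
The losses are bounded on the ball, so taking expectations proves the theorem. ∎

### 7.7 Proofs of the corollaries in Section 5.2

**Corollary 5.1.** Projected gradient descent has $\varepsilon_{\rm train}\le1/(2\eta T)$ for $\eta\le1$ [16]. Together with (5) for $b=\infty$ and the trivial bound $\varepsilon_{\rm test}\le2$, this gives the upper bound.

For the lower bound we treat the three terms separately. For the loss $-\theta x_1$ with $\theta=\min\{1,1/(2\eta T)\}$, the iterates have $x_1\le\frac12$, so the excess risk is at least $\theta/2$. Every algorithm using $n$ samples has excess risk at least $c/\sqrt n$ for some distribution on the losses $\pm x_1$ [17]. Theorem 5.1 supplies the third term when $\eta T\ge C\sqrt n$, and otherwise that term is $O(1/n)$. ∎

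**Corollary 5.2.** Below the stated exponents the gap tends to zero. This follows from Theorem 4.1 and Lemma 2.1 in the first two rows, and from Corollary 4.1 in the last two.

Above the stated exponents the gap stays bounded away from zero. In the first row, apply Theorem 5.2 with $k$ large. In the other rows, apply Theorem 5.1 with $T=\lceil n^{3/2}\ln n/\eta_{\rm eff}\rceil$ and use $\varepsilon_{\rm gap}\ge\varepsilon_{\rm test}-\varepsilon_{\rm train}$. ∎

**Corollary 5.3.** Take the problem that Theorem 5.1 provides for $\tau=1$. There $\eta_{\rm eff}=\frac12$, $\ell\asymp\ln n$ and $T\asymp n^{3/2}\ln n$, so $\varepsilon_{\rm test}\ge c$.

Now run the same problem with $\tau=\tau_1$. Corollary 4.1 gives $\varepsilon_{\rm test}\le2\varepsilon_{\rm train}+Cn^{-1/2}\ln^4n$, so it remains to bound $\varepsilon_{\rm train}$. Projection onto the ball only shrinks $w$, so $|w|\le\zeta/10$ still holds. Applying Jensen's inequality to each coordinate of (13) gives
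$$
|w^j_{t+1}|^2\le(1-\alpha_t)|w^j_t|^2+\alpha_t|\tilde w_t|^2-2\eta\,h_{z(j,t)}(w^j_t)+\eta\mu a^2 .
$$
The potential $\frac1p\sum_j|w_t^j|^2+\frac\alpha\beta|\tilde w_t|^2$ starts at zero, and by (3) and convexity the exchange terms do not increase it. Summing over $t$,
$$
\sum_{t<T}\frac1p\sum_j\mathbb EH_Z(w^j_t)\le\frac{T\mu a^2}2 .
$$
Since $\beta=1$, the time-averaged center is the average of the workers over the $T/\tau_1$ exchange times. As $H_Z$ is convex and nonnegative, the output has $\mathbb EH_Z\le\tau_1\mu a^2/2=O(n^{-1/2})$. Inequality (14) completes the proof. ∎
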